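\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fc}{\mathbb{F}}
\newcommand{\En}{\mathcal{E}}

\title[Explicit frames near the minimal redundancy]{Explicit Frames for Stable Reconstruction from Magnitudes near the Minimal Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the recovery of a vector in $\R^n$ or $\C^n$ from the magnitudes of its frame coefficients, with barely more frame vectors than injectivity requires. For every $56\le r\le n$ we construct, deterministically and in polynomial time, a frame of at most $2n+r$ real vectors and a frame of at most $4n+r$ complex vectors whose stability constants are at least $\exp(-C(n/r)\log r)$. In the real case the exponent is within a factor $O(\log r)$ of the one known for random frames, and a refined bound is polynomial in $n$ already at redundancy $2+o(1)$.
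\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the stability with which a vector $x$ of an $n$-dimensional Hilbert space can be recovered, up to a global phase, from the numbers $|\ip{x}{f_k}|$, $1\le k\le m$.

More precisely, we ask for frames $\{f_1,\ldots,f_m\}$ that are nearly as small as possible, that can be computed without randomness, and for which the recovery is provably well conditioned.

In \cite{Ba12} Balan proved that a real frame allows recovery if and only if
\[
\sum_k|\ip{x}{f_k}|^2|\ip{y}{f_k}|^2\ge a_0\norm{x}^2\norm{y}^2
\]
for some $a_0>0$. The constant is obtained by compactness, without an estimate. The later papers \cite{BCMN14,BW15} express stability through the singular values of exponentially many submatrices. These can be controlled for random frames, both at a fixed redundancy larger than $2$ \cite{BCMN14} and close to the minimal number $m=2n-1$ \cite{Sh26,WHY26}. No efficient way is known to verify that a given sample is a good one.

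Deterministic frames of small redundancy are also known. Vandermonde frames give $2n-1$ real vectors. In the complex case there are frames of $4n-4$ and $6n-3$ vectors \cite{BH13,BH14} and of $5n-6$ vectors \cite{Ke15}. To our knowledge no subexponential stability bound has been published for any of them. The stable polarization method of \cite{ABFM14} uses expander graphs, but it needs random vectors and a much larger redundancy.

Here we make Balan's theorem quantitative and constructive for every surplus $r$ between a constant and $n$. We also give a complex counterpart, in which the conclusion is stable injectivity and not only a necessary condition for it.

Several ingredients are borrowed. Our frames evaluate sections of a line bundle on a curve, as Goppa's codes do \cite{Go81}, and as \cite{BH13} does in genus zero. Expanders were used to approach the Singleton bound over large finite alphabets in \cite{AL96}. Riemann surfaces modelled on expanders go back to Buser \cite{Bu78}. Our sections are Poincar\'e series of Burnside's type \cite{Bu91}, and derivatives were used for phase retrieval in \cite{Mc04}. The new step is Theorem \ref{sampling}. It shows that on such a surface a section cannot be \emph{small} at many more sample points than it has zeros.

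Section \ref{sec2} fixes the notation and states the results. Section \ref{sec3} describes the frames. Section \ref{sec4} proves the sampling theorem, and Section \ref{sec5} derives the stability bounds from it. Section \ref{sec6} lists what remains open.

\section{Background}\label{sec2}

Let $H=\R^n$ or $\C^n$, and let $\fc=\{f_1,\ldots,f_m\}\subset H$. Numbers $A,B$ with $A\norm{x}^2\le\sum_k|\ip{x}{f_k}|^2\le B\norm{x}^2$ for all $x$ are called lower and upper frame bounds. Put
\[
\varphi(x)=(|\ip{x}{f_k}|^2)_{k=1}^m,\qquad R(x)=\sum_{k=1}^m|\ip{x}{f_k}|^2\ip{\cdot}{f_k}f_k .
\]
Injectivity of $\varphi$ is always understood up to a global phase. The letters $C,C_0,C_1,\ldots$ denote positive absolute constants, and $C$ may change from one occurrence to the next.

\subsection{Existing Results}

\begin{thm}[\cite{Ba12}, Th.~2.4 and Cor.~2.5]\label{balan}
The following are equivalent:
\begin{enumerate}
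\item In every partition $\fc=\fc_1\cup\fc_2$ one of the parts spans $H$;
\item For all nonzero $x,y$ there is a $k$ with $\ip{x}{f_k}\ip{y}{f_k}\ne0$;
\item For some $a_0>0$ and all $x,y$, $\sum_k|\ip{x}{f_k}|^2|\ip{y}{f_k}|^2\ge a_0\norm{x}^2\norm{y}^2$;
\item For some $a_0>0$ and all $x$, $R(x)\ge a_0\norm{x}^2I$.
\end{enumerate}
They are equivalent to injectivity of $\varphi$ if $H=\R^n$, and necessary for it if $H=\C^n$.
\end{thm}

Injectivity requires $m\ge2n-1$ in the real case \cite{BCE06} and $m\ge4n-O(\log n)$ in the complex case \cite{HMW13}. If $B=1$, then $\norm{f_k}\le1$, and averaging (3) over an orthonormal basis gives $a_0\le1/n$. The \emph{condition number} of a real frame is the ratio of the optimal upper and lower Lipschitz constants of $x\mapsto(|\ip{x}{f_k}|)_k$ on $\R^n/\{\pm1\}$. Our benchmark is the following.

\begin{thm}[\cite{WHY26}, Section 1.2]\label{gauss}
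If $m=2n-1+r$ and $(r+1)\log n=o(n)$, a real Gaussian frame has condition number $\exp\big((\log4+o(1))\,n/(r+1)\big)$ with probability tending to one.
\end{thm}

Besides standard analysis, the proofs use two published results. The second is needed only for the second term of the minimum in \eqref{L}.

\begin{thm}[\cite{GG81}; see \cite{HLW06}, Th.~8.2]\label{gg}
Let $\pi_1,\ldots,\pi_4$ be the permutations of $(\mathbb Z/\kappa\mathbb Z)^2$ that send $(\alpha,\beta)$ to $(\alpha+2\beta,\beta)$, $(\alpha+2\beta+1,\beta)$, $(\alpha,\beta+2\alpha)$ and $(\alpha,\beta+2\alpha+1)$. For every $\kappa$ and every function $\phi$ of mean zero,
\[
\sum_{j=1}^4\norm{\phi-\phi\circ\pi_j}^2\ge(8-5\sqrt2)\norm{\phi}^2 .
\]
\end{thm}

\begin{thm}[\cite{GLR10}, Th.~1.1]\label{glr}
For every $\eta=\eta(N)$ one can construct in deterministic polynomial time a subspace $Y\subset\R^N$, given as the kernel of an integer matrix, such that $\dim Y\ge(1-\eta)N$ and $\sqrt N\norm{y}_2\le D\norm{y}_1$ on $Y$, where $D=(\eta^{-1}\log\log N)^{O(\log\log N)}$.
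\end{thm}

\subsection{New Stability Results}

For integers $56\le r\le n$ put
\begin{equation}\label{L}
L=\frac nr\,\min\Big\{\log r,\ \ \log\log n\cdot\log\Big(\frac{2n}{r}\log\log n\Big)\Big\}.
\end{equation}
Our first result is a quantitative form of each of the four conditions in Theorem \ref{balan}.

\begin{thm}\label{real}
A deterministic algorithm, given $56\le r\le n$, computes in time polynomial in $n$ a frame $\fc$ of $m\le2n+r$ rational vectors in $\R^n$, with upper frame bound $1$, such that:
\begin{enumerate}
\item Every subset of $\fc$ with at least $m/2$ vectors has lower frame bound $e^{-CL}$;
\item For all unit vectors $x,y$ there are at least $r/112$ indices $k$ for which $|\ip{x}{f_k}|$ and $|\ip{y}{f_k}|$ are both at least $e^{-CL}/\sqrt r$;
\item $\sum_k|\ip{x}{f_k}|^2|\ip{y}{f_k}|^2\ge n^{-1}e^{-CL}\norm{x}^2\norm{y}^2$ for all $x,y$;
\item $R(x)\ge n^{-1}e^{-CL}\norm{x}^2I$ for all $x$.
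\end{enumerate}
The condition number of $\fc$ is at most $e^{CL}$.
\end{thm}

The next statement follows by substitution in \eqref{L}.

\begin{cor}
The condition number of these frames is at most
\begin{enumerate}
\item $e^{o(n)}$ whenever $r\to\infty$, however slowly;
\item $n^{C}$ when $r\ge n(\log\log n)^2/\log n$;
\item $(\log n)^{O_\varepsilon(\log\log\log n)}$ when $r\ge\varepsilon n$ with $\varepsilon>0$ fixed.
\end{enumerate}
\end{cor}

The Fisher information in \cite[Th.~4.1]{Ba12} is a multiple of $R(x)$, so Theorem \ref{real}(4) also controls the Cram\'er--Rao bound at every nonzero signal.

\begin{thm}\label{complex}
A deterministic algorithm, given $56\le r\le n$, computes in time polynomial in $n$ a frame of $m\le4n+r$ vectors in $(\mathbb Q+i\mathbb Q)^n$, with upper frame bound $1$, such that for all $x,y\in\C^n$
\[
\norm{\varphi(x)-\varphi(y)}\ge\exp\Big(-C\,\frac nr\log r\Big)\,\norm{xx^*-yy^*}_1 ,
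\]
where $\norm{\cdot}_1$ is the nuclear norm. In particular $(4+\varepsilon)n$ vectors give the constant $n^{-C/\varepsilon}$.
\end{thm}

\section{Our approach: Polynomials Glued along an Expander}\label{sec3}

We place a polynomial of degree about $n/r$ at each vertex of an expander with about $r$ vertices. We then correct these polynomials so that they continue one another analytically along the edges.

\subsection{The Surface}

Let $V=(\mathbb Z/\kappa\mathbb Z)^2\times\{0,1\}$ and $h=|V|=2\kappa^2$. Let $\pi_5$ be the identity. For $1\le j\le5$ let $\sigma_j$ be the involution of $V$ that exchanges $(\xi,0)$ and $(\pi_j\xi,1)$. By Theorem \ref{gg} and the triangle inequality along the edges of $\sigma_5$, every function $\phi$ on $V$ with mean $\bar\phi$ satisfies
\begin{equation}\label{gap}
\sum_v|\phi_v-\bar\phi|^2\le C\sum_{v,j}|\phi_v-\phi_{\sigma_jv}|^2 .
\end{equation}

For $1\le j\le5$ put
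\[
c_j=10j,\qquad \Gamma_j=\{|z-c_j|=1\},\qquad \gamma_j(z)=c_j+\frac1{z-c_j}.
\]
Put also $\Gamma_0=\{|z|=100\}$ and $\Gamma=\Gamma_0\cup\cdots\cup\Gamma_5$. A \emph{sheet} is the Riemann sphere with the five discs $|z-c_j|<1$ removed. Take one sheet for each $v\in V$, and identify $z\in\Gamma_j$ on sheet $v$ with $\gamma_j(z)$ on sheet $\sigma_jv$. The result is a compact connected Riemann surface $X$. The $5h/2$ glued circles are its \emph{seams}.

Each sheet $v$ has a chart defined on the fixed domain
\[
\Omega=\{|z|<101,\ \ |z-c_j|>1/2\text{ for }1\le j\le5\}.
\]
In this chart a point with $|z-c_j|<1$ stands for the point $\gamma_j(z)$ of sheet $\sigma_jv$. Every point of $X$ lies in at most two of these charts.

\subsection{Sections}

A \emph{section} of weight $s\in\{1,2,4\}$ and degree $d\ge1$ is a family $F=(F_v)_{v\in V}$ of functions with the following properties. Each $F_v$ is holomorphic on $\{z\in\C:|z-c_j|>1/2\text{ for all }j\}$ and is $O(|z|^d)$ at infinity, and, with a fixed sign,
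\begin{equation}\label{glue}
F_v(z)=\pm(z-c_j)^{-s}F_{\sigma_jv}(\gamma_jz)\qquad\text{for }\tfrac12<|z-c_j|<2 .
\end{equation}
We write $\norm{F}_v=\max_\Gamma|F_v|$ and $\norm{F}=\max_v\norm{F}_v$.

Suppose that $F,G$ have weight $1$, sign $+$ and degree $d$. Then $FG$ has weight $2$ and sign $+$. Since $\gamma_j'=-(z-c_j)^{-2}$, the Wronskian $W(F,G)=F'G-FG'$ has weight $4$ and sign $-$. Both have degree $2d$.

Let $N=h(d+1)$, and write $x\in\C^N$ as $(x_v)_{v\in V}$ with $x_v\in\C^{d+1}$.

\begin{lemma}\label{theta}
There is a linear map $\Theta$ from $\C^N$ to the sections of weight $1$, sign $+$ and degree $d$ such that $F=\Theta x$ satisfies:
\begin{enumerate}
\item $(\Theta\bar x)_v(z)=\overline{F_v(\bar z)}$;
\item $\norm{x_v}\le\norm{F}_v\le C\sqrt d\,\norm{x}$;
\item $\sum_v|F_v(z)|^2\le16\norm{x}^2$ for $|z|\le4$.
\end{enumerate}
For every $Q\ge1$ there is a linear map $\Theta^Q$ into families of rational functions over $\mathbb Q$, computable in time polynomial in $N$ and $Q$, which satisfies (3) and
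\begin{equation}\label{trunc}
|(\Theta x-\Theta^Qx)_v(z)|\le C2^{-Q}\norm{x}\qquad(|z|\le4).
\end{equation}
\end{lemma}

\begin{proof}
We look for $F$ in the form
\[
F_v(z)=\sum_{i=0}^dx_{v,i}\Big(\frac z{100}\Big)^i+\sum_{j=1}^5P_{v,j}(z),\qquad P_{v,j}(z)=\sum_{l\ge0}\frac{y_{v,j,l}}{(z-c_j)^{l+1}},
\]
with $\norm{y}_*:=\sup_{j,l}2^l\norm{(y_{v,j,l})_v}_{\ell^2(V)}<\infty$. Compare Laurent series at $c_j$. Then \eqref{glue}, with $s=1$ and sign $+$, says exactly that $y_{\sigma_jv,j,l}$ is the $l$-th Taylor coefficient of $F_v-P_{v,j}$ at $c_j$. This is a linear equation $y=Tx+Sy$, where $T$ and $S$ have rational entries.

On the circle $|z-c_j|=2$ we have $|z|\le52$, so the polynomial part has $\ell^2(V)$ norm at most $1.2\norm{x}$. Each of the four families $(P_{v,j'})_v$ with $j'\ne j$ has norm at most $\norm{y}_*\sum_l2^{-l}8^{-l-1}=\frac2{15}\norm{y}_*$ there. Cauchy's estimate gives
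\[
\norm{Tx}_*\le1.2\norm{x},\qquad \norm{Sy}_*\le\tfrac8{15}\norm{y}_* .
\]
Hence there is a unique solution, and $\norm{y}_*\le3\norm{x}$.

Property (1) holds because the equation is real. The lower bound in (2) is Parseval's identity on $\Gamma_0$, where the $P_{v,j}$ contribute only negative powers of $z$. The upper bound follows by summing the series. For $|z|\le4$ we have $|z-c_j|\ge6$, and the same summation gives $\norm{(F_v(z))_v}\le(1.2+15\cdot\frac2{11})\norm{x}\le4\norm{x}$.

Let $\Pi$ set to zero the coordinates with $l\ge Q$, and define $\Theta^Q$ by the solution of $y^Q=\Pi(Tx+Sy^Q)$. This is an invertible rational system of size $5hQ$ with entries of polynomial bit length. Again $\norm{y^Q}_*\le3\norm{x}$, which gives (3). Moreover
\[
\Pi y-y^Q=\Pi S(\Pi y-y^Q)+\Pi S(y-\Pi y),\qquad \norm{S(y-\Pi y)}_*\le C16^{-Q}\norm{x}.
\]
So $\norm{\Pi y-y^Q}_*\le C16^{-Q}\norm{x}$. The terms with $l\ge Q$ contribute at most $C12^{-Q}\norm{x}$ on $|z|\le4$, and \eqref{trunc} follows.
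\end{proof}

By Cauchy's estimate, (3) and \eqref{trunc} also hold for first derivatives on $[0,1]$.

\subsection{First Construction}\label{first}

This is the frame of Theorem \ref{real}.

\textbf{Input data}: Integers $56\le r\le n$.

\textbf{Initialization}: Let $\kappa$ be the largest integer with $56\kappa^2\le r$. Set $h=2\kappa^2$, $d=\lceil n/h\rceil$, $N=h(d+1)$ and $Q=C_0n$, where $C_0$ is a large absolute constant. Then
\begin{equation}\label{par}
r/112<h\le r/28,\qquad n\le hd<n+h,\qquad 28\le d\le113\,n/r .
\end{equation}

\textbf{Steps}:
\begin{enumerate}
\item Take $Y$ from Theorem \ref{glr} with $\eta=1/(d+1)$, so that $\dim Y\ge n$.
\item By Gram--Schmidt and scaling by powers of $2$, compute a rational map $J:\R^n\to Y$ whose columns are orthogonal with lengths in $[1/2,1]$.
\end{enumerate}

\textbf{Outputs}: With $b=2d+23$, the vectors $f_{v,k}$, $v\in V$, $1\le k\le b$, defined by
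\[
\ip{x}{f_{v,k}}=\frac1{4b}(\Theta^QJx)_v(k/b).
\]

There are $hb<2n+25h\le2n+r$ of them.

\subsection{Second Construction}\label{second}

This is the frame of Theorem \ref{complex}.

\textbf{Input data and initialization}: As above. In addition let $\epsilon=(2h)^{-C_1d}$, where $C_1$ is a large absolute integer. Regard $\C^n$ as a coordinate subspace of $\C^N$.

\textbf{Outputs}: With $b=2d+12$, the vectors that represent the functionals
\[
x\mapsto\frac1{8b}(\Theta^Qx)_v(k/b),\qquad x\mapsto\frac1{8b}\big((\Theta^Qx)_v+i\epsilon(\Theta^Qx)_v'\big)(k/b),
\]
for $v\in V$ and $1\le k\le b$.

There are $2hb<4n+28h\le4n+r$ of them. By Lemma \ref{theta}, both constructions run in polynomial time and have upper frame bound $1$.

\section{The Sampling Lower Bound}\label{sec4}

Let $F\ne0$ be a section of weight $s$ and degree $d$. Since $X$ is connected, no $F_v$ vanishes identically. Define $u=u_F$ on sheet $v$ by
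\[
u=\log|F_v(z)|-d\log^+(|z|/100).
\]
By \eqref{glue} the definitions agree on the seams. In the chart $\Omega$ of sheet $v$,
\begin{equation}\label{chart}
u=\log|F_v|+\psi,\qquad \psi=-d\log^+\frac{|z|}{100}+s\sum_{j=1}^5\min\{0,\log|z-c_j|\}.
\end{equation}
Here $-C_2d\le\psi\le0$, and $\psi=0$ on $\Gamma$. It follows that, as measures on $X$,
\[
\Delta u=2\pi(Z-\mu).
\]
The measure $Z$ counts the zeros of $F$, including those of $z^{-d}F_v$ at infinity. The measure $\mu$ has uniform mass $d$ on each copy of $\Gamma_0$ and uniform mass $s$ on each seam. Thus each sheet carries mass at most $d+10$, if a seam is shared equally by its two sheets, and
\begin{equation}\label{deg}
Z(X)=\mu(X)\le h(d+10).
\end{equation}
Away from the support of $\mu$ the function $u$ is subharmonic, so $u\le\log\norm{F}$ on $X$.

Write $\En(w)=\int_X|\nabla w|^2$ for the Dirichlet integral, which does not depend on the choice of conformal coordinates. The function $u$ is locally Lipschitz away from its finitely many logarithmic poles. Hence Green's formula $\int\nabla w\cdot\nabla u=-\int w\,\Delta u$ holds for every Lipschitz $w$ that is constant near each pole.

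We say that a subset of $X$ \emph{crosses} sheet $v$ if there is a disc $\{|z-z_0|<1/2\}\subset\Omega$ such that, in the chart of $v$, the subset meets every circle $|z-z_0|=\rho$ with $0<\rho<1/2$. The expansion of the graph enters only through the next lemma.

\begin{lemma}\label{cap}
Let $w\ge0$ be Lipschitz on $X$, and suppose that $\{w=0\}$ crosses at least $h/2$ sheets. Let $w_v$ denote $w$ in the chart of $v$. Then $\sum_v\int_\Omega w_v^2\le C\En(w)$, and for $\lambda>0$ the set $\{w\ge\lambda\}$ crosses at most $C\En(w)/\lambda^2$ sheets.
\end{lemma}

\begin{proof}
Let $\En_v=\int_\Omega|\nabla w_v|^2$, so that $\sum_v\En_v\le2\En(w)$. Let $\phi_v$ be the mean of $w_v$ on $\Omega$. Poincar\'e's inequality on $\Omega$ gives $\norm{w_v-\phi_v}_{H^1(\Omega)}^2\le C\En_v$. The charts of $v$ and $\sigma_jv$ share the annulus $1/2<|z-c_j|<2$, on which $\gamma_j$ has bounded distortion. Therefore $|\phi_v-\phi_{\sigma_jv}|^2\le C(\En_v+\En_{\sigma_jv})$, and \eqref{gap} yields
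\[
\sum_v|\phi_v-\bar\phi|^2\le C\En(w).
\]

The Sobolev inequality on a circle, integrated over the radius, gives
\begin{equation}\label{sob}
\int_{1/4}^{1/2}\max_{|z-z_0|=\rho}|g|^2\,d\rho\le C\norm{g}_{H^1(\Omega)}^2 .
\end{equation}
Apply this to $g=w_v-\phi_v$ on a sheet crossed by $\{w=0\}$. We get $\phi_v^2\le C\En_v$. Summing over at least $h/2$ such sheets gives $h\bar\phi^2\le C\En(w)$, and hence $\sum_v\norm{w_v}_{H^1(\Omega)}^2\le C\En(w)$. This proves the first claim. On a sheet crossed by $\{w\ge\lambda\}$, \eqref{sob} gives $\lambda^2\le C\norm{w_v}_{H^1(\Omega)}^2$, which proves the second.
\end{proof}

We first show that large values spread over the surface.

\begin{lemma}\label{grow}
Suppose that on each of at least $\nu>0$ sheets a point of $\Gamma$ is marked at which $|F_v|\ge\theta>0$. Put $t_0=\log\theta-C_3d\log(2h/\nu)$. Let $U$ be the union of the components of $\{u>t_0\}$ that contain a marked point. Then $U$ crosses more than $h/2$ sheets.
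\end{lemma}

\begin{proof}
For $t\ge t_0$ let $k(t)$ be the number of sheets whose copy of $\Gamma$ meets $U\cap\{u>t\}$.

First, $U\cap\{u>t\}$ crosses every sheet counted by $k(t+C_2d)$. Indeed, let $z_0\in\Gamma$ be a point of $U$ with $|F_v(z_0)|>e^{t+C_2d}$. By the maximum principle, the component of $z_0$ in $\{|F_v|>e^{t+C_2d},\ |z-z_0|<1/2\}$ meets all the circles in question. By \eqref{chart} we have $u>t$ on this component, so it lies in $U$.

Now suppose that $k(t)\le h/2$. Let $w=\min\{\lambda,(u-t)_+\}$ on $U$ and $w=0$ elsewhere. This function is Lipschitz. It vanishes near the zeros of $F$, and on $\Gamma$ in at least $h/2$ sheets. Green's formula gives
\begin{equation}\label{flux}
\En(w)=\int\nabla w\cdot\nabla u=2\pi\int w\,d\mu\le2\pi\lambda(d+10)\,k(t).
\end{equation}
By Lemma \ref{cap} and the previous paragraph, $k(t+\lambda+C_2d)\le Cd\,k(t)/\lambda$. Taking for $\lambda$ a large multiple of $d$, we obtain
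\[
k(t)\le h/2\quad\Longrightarrow\quad k(t+Cd)\le k(t)/2 .
\]
If $k(t_0+C_2d)\le h/2$, then $\lceil\log_2(h/\nu)\rceil$ such steps bring $k$ below $\nu$. For large $C_3$ the level reached is still below $\log\theta$, which contradicts the existence of the marked points. Hence $k(t_0+C_2d)>h/2$, and the first paragraph completes the proof.
\end{proof}

The next theorem is a stable form of the zero count \eqref{deg}. It is essential that $d$ appears in the number of exceptions with coefficient exactly one.

\begin{thm}\label{sampling}
Let $F$ be a section of degree $d$ with $\norm{F}_v\ge\theta>0$ on at least $\nu>0$ sheets, and let $b\ge1$. Then all but at most $h(d+11)$ of the pairs $(v,k)\in V\times\{1,\ldots,b\}$ satisfy
\[
|F_v(k/b)|\ge\theta\exp\Big(-Cd\log\frac{2h}{\nu}-Cb\log\big(2\min\{h,b\}\big)\Big).
\]
\end{thm}

\begin{proof}
By Lemma \ref{grow}, the set $\{u>t_0\}$ crosses more than $h/2$ sheets, where $t_0=\log\theta-C_3d\log(2h/\nu)$.

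\emph{Step 1: smoothing some of the zeros.} Let $Z_v$ be the number of zeros of $F_v$ in $|z|<2$, counted with multiplicity. Select $n_v=\min\{Z_v,b\}$ of them. Put
\[
g(z)=\log\frac1{|z|}-\frac{1-|z|^2}{2}\quad(|z|\le1),\qquad g(z)=0\quad(|z|>1).
\]
Then $0\le g\le\log^+(1/|z|)$ and $\Delta g=-2\pi\delta_0+2\cdot\mathbf 1_{|z|<1}$. On each sheet add to $u$ the functions $g(z-\zeta)$, one for each selected zero $\zeta$. The resulting function $\tilde u\ge u$ satisfies
\[
\Delta\tilde u=2\pi(Z'-\mu)+\beta .
\]
Here $\beta$ is a density between $0$ and $2b$ supported in the discs $|z|\le3$. The measure $Z'$ counts the zeros that were not selected, and its mass is $E=\mu(X)-\sum_vn_v$.

\emph{Step 2: low sheets require unselected zeros.} Let $A(t)$ be the total area of $\{\tilde u<t\}$ in the $h$ discs $|z|\le3$. Let $M(t)$ be the number of sheets crossed by $\{\tilde u\le t\}$. For $t\le t_0$ the function $w=\min\{\lambda,(t-\tilde u)_+\}$ vanishes on $\{u>t_0\}$, and
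\[
\En(w)=-\int\nabla w\cdot\nabla\tilde u=\int w\,\Delta\tilde u\le2\pi\lambda E+2b\lambda A(t).
\]
Take for $\lambda$ a large multiple of $b$. Lemma \ref{cap} gives
\[
\max\{A(t-\lambda),\,M(t-\lambda)\}\le\tfrac14\big(E/b+A(t)\big).
\]
Since $A(t_0)\le30h$, induction yields $M(t_0-j\lambda)\le E/(3b)+30h\,4^{-j}$ for $j\ge1$.

Choose the least $j$ with $30h\,4^{-j}\le\max\{1/2,h/b\}$. Then $j\le C\log(2\min\{h,b\})$. Put $t_1=t_0-j\lambda$. We claim that
\begin{equation}\label{low}
bM(t_1)\le E+h .
\end{equation}
This is clear if the maximum equals $h/b$. Otherwise the integer $M(t_1)$ is at most $E/(3b)+1/2$, so it is either zero or at most $2E/(3b)$.

\emph{Step 3: the remaining sheets.} Consider a sheet with $Z_v<b$ that is not counted by $M(t_1)$. All its zeros in $|z|<2$ were selected. Therefore, for $z_0\in[0,1]$, the function $\tilde u-b|z-z_0|^2/2$ is superharmonic in $|z|<2$. If $\tilde u(z_0)\le t_1-b$, then $\{\tilde u\le t_1\}$ would cross the sheet. Hence $\tilde u>t_1-b$ on $[0,1]$.

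Let $P$ be the monic polynomial whose roots are the $n_v$ selected zeros. Take any $n_v+1$ of the points $k/b$, say $\xi_0<\cdots<\xi_{n_v}$. Lagrange's formula for the leading coefficient gives
\[
1\le\sum_{l=0}^{n_v}\frac{|P(\xi_l)|\,b^{n_v}}{l!\,(n_v-l)!}\le\frac{(2b)^{n_v}}{n_v!}\max_l|P(\xi_l)|\le e^{2b}\max_l|P(\xi_l)| .
\]
So $|P|\ge e^{-2b}$ at all but at most $n_v$ sample points. At such a point $\xi$ we have $|\xi-\zeta|\le3$ for each root $\zeta$, and thus
\[
\tilde u-u\le\sum_\zeta\log^+\frac1{|\xi-\zeta|}\le2b+b\log3\le4b .
\]
Consequently $u\ge t_1-5b$ at all but at most $n_v$ sample points of this sheet.

The last statement is trivially true on sheets with $Z_v\ge b$, since there $n_v=b$. By \eqref{low} and \eqref{deg}, the total number of exceptions is at most
\[
\sum_vn_v+bM(t_1)\le\mu(X)+h\le h(d+11).\qedhere
\]
\end{proof}

\section{Stability Analysis}\label{sec5}

From now on $h$, $d$ and $N$ are as in \eqref{par}. We write $\ell=d\log(2h)$, so that $\ell\le C(n/r)\log r\le Cn$.

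\subsection{The Real Case}

\begin{proof}[Proof of Theorem \ref{real}]
Let $\norm{x}=1$ and $y=Jx$, so that $\norm{y}\ge1/2$. By Lemma \ref{theta}(2), $\norm{\Theta y}_v\ge\norm{y_v}$. We apply Theorem \ref{sampling} to $\Theta y$, with $b=2d+23$, in two ways.

Some sheet has $\norm{y_v}\ge\norm{y}/\sqrt h$. With $\nu=1$ we obtain the lower bound $h^{-1/2}e^{-C\ell}$.

Next, since $y\in Y$,
\[
\sum_v\norm{y_v}\ge\frac{\norm{y}_1}{\sqrt{d+1}}\ge\frac{\sqrt h\,\norm{y}}{D}.
\]
The terms smaller than $\norm{y}/(2D\sqrt h)$ contribute at most half of the right side. By the Cauchy--Schwarz inequality there are at least $h/(4D^2)$ other terms. With $\nu=h/(4D^2)$ we obtain the lower bound $h^{-1/2}e^{-Cd\log(dD)}$. Moreover $\log(dD)\le C\log\log n\cdot\log(\frac{2n}r\log\log n)$.

Take the better of the two bounds. For large $C_0$ the error \eqref{trunc} is at most half of it, and the factor $1/(4b)$ is at least $e^{-CL}$. Hence
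\begin{equation}\label{good}
|\ip{x}{f_{v,k}}|\ge h^{-1/2}e^{-CL}\quad\text{for all but at most }h(d+11)\text{ indices.}
\end{equation}

The frame has $m=h(2d+23)$ vectors. Any $m/2$ indices therefore include at least $h/2$ that satisfy \eqref{good}, which proves (1). For two unit vectors at least $h$ indices satisfy \eqref{good} for both, which proves (2). Summing over these indices gives $a_0\ge h^{-1}e^{-4CL}$, which proves (3) and (4).

Finally, for real $x,x'$ and $f$,
\[
\big||\ip{x}{f}|-|\ip{x'}{f}|\big|=\min_\pm|\ip{x\pm x'}{f}| .
\]
Applying (2) to $x+x'$ and $x-x'$ shows that the lower Lipschitz constant is at least $e^{-CL}$. The upper Lipschitz constant is at most $1$.
\end{proof}

\begin{remark}
The number $b$ in Theorem \ref{sampling} is arbitrary. The same proof therefore gives explicit frames of any size $m=hb\ge n+r$ in which every $n+r$ vectors have condition number at most $e^{C(m/r)\log r}$. For robustness to erasures in this sense see \cite{FM12}.
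\end{remark}

\subsection{The Complex Case}

The measurements of Section \ref{second} essentially sample a product of two sections and their Wronskian. We first show that independent sections cannot have a small Wronskian.

\begin{lemma}\label{wron}
If $p,q\in\C^N$ are orthonormal, then $\norm{W(\Theta p,\Theta q)}\ge e^{-C\ell}$.
\end{lemma}

\begin{proof}
Put $G=\Theta p$, $K=\Theta q$ and $\omega=\norm{W(G,K)}$. Then $h^{-1/2}\le\norm{G}\le e^{Cd}$. Let $\xi\in X$ be a point where $\norm{G}$ is attained. By Lemma \ref{grow} with $\nu=1$, there is a connected set $U\ni\xi$ that crosses more than $h/2$ sheets and on which $u_G>-C\ell$.

The quotient $f=K/G$ is a meromorphic function on $X$. In a chart $\Omega$ we have $e^{u_G}\le|G_v|\le e^{Cd}$ and $|W(G,K)_v|\le e^{Cd}\omega$, by \eqref{chart}. Near infinity use the coordinate $\zeta=100/z$, $|\zeta|<100/99$. There the same bounds hold for the holomorphic function $\zeta^dG_v$ and for the Wronskian in $\zeta$ of $\zeta^dG_v$ and $\zeta^dK_v$. Indeed this Wronskian equals $-100\zeta^{2d-2}W(G,K)_v$, and the maximum principle applies.

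Cover $X$ by $e^{C\ell}$ open coordinate discs of radius $e^{-C'\ell}$, centred at points with $|z|\le100$ of a sheet or at points with $|\zeta|\le1$. For large $C'$, Cauchy's estimate shows that the denominator of $f$ has modulus at least $e^{-C\ell}$ throughout every disc that meets $U$. So $f$ oscillates by at most $e^{C\ell}\omega$ on such a disc. Since $U$ is connected, any two of its points are joined by a chain of distinct discs of this kind. Thus
\[
|f-f(\xi)|\le e^{C\ell}\omega\quad\text{on }U .
\]

Now let $F=K-f(\xi)G=\Theta(q-f(\xi)p)$. By orthonormality $\norm{F}\ge h^{-1/2}$. In particular $F\ne0$, so $\omega>0$. On $U$,
\[
u_F=u_G+\log|f-f(\xi)|\le t:=\log\omega+C\ell .
\]
On the other hand, by Lemma \ref{grow}, $\{u_F>-C\ell\}$ crosses more than $h/2$ sheets. Put $\lambda=-C\ell-t$. If $\lambda>0$, let $w=\min\{\lambda,(u_F-t)_+\}$. It vanishes on $U$, and as in \eqref{flux} we have $\En(w)\le2\pi\lambda h(d+10)$. Lemma \ref{cap} then gives $h/2\le Chd/\lambda$. In either case $\lambda\le Cd$, which means that $\log\omega\ge-C\ell$.
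\end{proof}

For $F=\Theta x$ write $F^*=\Theta\bar x$. By Lemma \ref{theta}(1), $F_v^*=\overline{F_v}$ on $[0,1]$.

\begin{lemma}\label{pair}
Let $p,q\in\C^N$ with $\ip{p}{q}$ real, and let $G=\Theta p$ and $K=\Theta q$. Put
\[
E_1=GK^*+KG^*,\qquad E_2=W(G,K^*)+W(K,G^*).
\]
Then $\norm{E_1}+\norm{E_2}\ge e^{-C\ell}\norm{p}\norm{q}$.
\end{lemma}

\begin{proof}
We may assume that $p$ and $q$ are unit vectors. Put $\delta=\norm{E_1}+\norm{E_2}$. Write $q=\alpha p+\beta p'$, where $p'\perp p$ is a unit vector, $\alpha$ is real, $\beta\ge0$ and $\alpha^2+\beta^2=1$.

We have $\frac12(E_1'+E_2)=G'K^*+K'G^*$, and therefore
\[
K^*\,W(G,K)=\tfrac12K(E_1'+E_2)-K'E_1 .
\]
On $[0,1]$ the right side has modulus at most $C\delta$, by the maximum principle, Cauchy's estimate and Lemma \ref{theta}(3).

By Lemma \ref{wron}, $\norm{W(G,K)}=\beta\norm{W(G,\Theta p')}\ge\beta e^{-C\ell}$. Suppose $\beta>0$, and apply Theorem \ref{sampling}, with $\nu=1$ and $b=3d+23$, to both $K^*$ and $W(G,K)$. Together they have at most $h(3d+22)$ exceptions, so some sample point is exceptional for neither. There the left side has modulus at least $\beta e^{-C\ell}$. Hence
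\[
\delta\ge\beta e^{-C\ell},
\]
which is trivial if $\beta=0$.

By Theorem \ref{sampling} there is also a sample point where $|G_v|^2\ge e^{-C\ell}$. At this point $E_1=2\alpha|G_v|^2+2\beta\operatorname{Re}\big(G_v\overline{(\Theta p')_v}\big)$, so
\[
\delta\ge2|\alpha|e^{-C\ell}-32\beta .
\]
Since $\max\{|\alpha|,\beta\}\ge1/2$, the two inequalities give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complex}]
Multiply $y$ by a phase so that $\ip{x}{y}$ is real. Put $p=x+y$ and $q=x-y$. Then $\ip{p}{q}$ is real and $xx^*-yy^*=\frac12(pq^*+qp^*)$. Hence $\norm{xx^*-yy^*}_1\le\norm{p}\norm{q}$.

The sections $E_1,E_2$ of Lemma \ref{pair} have degree $2d$. Apply Theorem \ref{sampling}, with $\nu=1$ and $b=2d+12$, to the one of larger norm. It has at most $h(2d+11)<hb$ exceptions, so at some sample point
\begin{equation}\label{pt}
|E_1|+|E_2|\ge e^{-C_4\ell}\norm{p}\norm{q}.
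\end{equation}

For $F=\Theta x$ we have, on $[0,1]$,
\[
|F+i\epsilon F'|^2=FF^*+i\epsilon W(F,F^*)+\epsilon^2|F'|^2 .
\]
Consider the two measurements at the point in \eqref{pt}, computed with $\Theta$ and without the factor $1/(8b)$. Their values for $x$ and for $y$ differ by
\[
\delta_1=\tfrac12E_1,\qquad \delta_2=\tfrac12(E_1+i\epsilon E_2)+\epsilon^2\operatorname{Re}(G'\overline{K'}).
\]
By Lemma \ref{theta}(3) and Cauchy's estimate, $|G'K'|\le2\norm{p}\norm{q}$ there. It follows that
\[
\epsilon(|E_1|+|E_2|)\le4(|\delta_1|+|\delta_2|)+4\epsilon^2\norm{p}\norm{q}.
\]
Choose $C_1$ so large that $\epsilon=e^{-C_1\ell}\le\frac18e^{-C_4\ell}$. Then \eqref{pt} gives
\[
|\delta_1|+|\delta_2|\ge\epsilon^2\norm{p}\norm{q}.
\]

For any vector $f$ we have $|\ip{x}{f}|^2-|\ip{y}{f}|^2=\operatorname{Re}\big(\ip{p}{f}\overline{\ip{q}{f}}\big)$. Hence, by \eqref{trunc}, replacing $\Theta$ by $\Theta^Q$ changes $\delta_1$ and $\delta_2$ by at most $C2^{-Q}\norm{p}\norm{q}$. For large $C_0$ this is at most $\frac14\epsilon^2\norm{p}\norm{q}$. Restoring the normalization, we conclude that
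\[
\norm{\varphi(x)-\varphi(y)}\ge\frac{\epsilon^2}{4(8b)^2}\norm{p}\norm{q}\ge e^{-C\ell}\norm{xx^*-yy^*}_1 .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec6}

The constant $a_0$ of Theorem \ref{balan} has been bounded from below for explicit frames with only $2n+r$ vectors, over the whole range $56\le r\le n$. The same surfaces give explicit, stably injective complex frames with $4n+r$ vectors.

Two questions remain. Our real bound is weaker than the random one of Theorem \ref{gauss} by a logarithmic factor in the exponent, and at fixed redundancy it is not independent of $n$. We do not know how to close this gap deterministically. The results also leave open the conjecture of Balan and Wang \cite{BW15} that every real frame of exactly $2n-1$ vectors is exponentially unstable.

\end{document}
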